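# Composite Functional Gradient Learning with Weak Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite functional gradient learning (CFG) builds a generator from small steps along the gradients of discriminators. Its theory assumes that every discriminator approximates the true log density ratio, although the generator soon becomes far larger than the discriminator. This paper replaces that assumption by one on the data alone.

Consider a distribution with bounded support, smoothed by Gaussian noise. Suppose that polynomial-size networks can denoise it with a sufficiently small inverse-polynomial excess error, at this and every higher noise level. We prove that CFG with annealed real data, instance noise and the scaling of the minimax GAN learns this distribution in reverse KL divergence, using polynomially many samples and steps. Each discriminator approximately minimizes the empirical logistic loss over one fixed class of polynomial-size networks, and this minimization is treated as an oracle. The generator is a deterministic diffeomorphism, and no log-Sobolev inequality is assumed.

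## 1 Introduction

Suppose that we observe independent samples from an unknown distribution on $\mathbb R^d$ and want a map $G$ that turns a standard Gaussian vector into a new sample. Generative adversarial networks (GAN) train $G$ against a classifier, called the discriminator (Goodfellow et al., 2014). Johnson and Zhang (2018) proposed to grow the generator by composition:

$$G_{k+1}(z)=G_k(z)+\eta\,g_k(G_k(z)),\qquad g_k=s_k\nabla D_k. \tag{1}$$

Here $D_k$ is obtained by logistic regression, and $s_k$ is a positive scaling function. They showed that a small step lowers a KL divergence when $D_k$ is *strong*, meaning close to the true log density ratio of real and generated data.

For a discriminator of fixed size this assumption is hard to justify. The density of $G_k(Z)$ involves the inverse and the Jacobian of every earlier layer, and each layer contains a whole discriminator. Even with exact ratios, steps of this kind can destroy the smoothness of the density (Xu and Li, 2024).

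Dropping the assumption appears to lose every statistical guarantee. Arora et al. (2017) showed that discriminators of polynomial size are fooled by distributions with polynomial support. Under a cryptographic assumption, Chen et al. (2022) constructed generators that fool all polynomial-size Lipschitz networks and are far from the target in Wasserstein distance. These results concern solutions of the game. They leave open whether *training* reaches such solutions.

Known positive results do not settle this question. Bai et al. (2019) tailor the discriminators to the generator class and study the resulting distance. Lei et al. (2020) and Allen-Zhu and Li (2023) analyze training for particular structured models. Huang and Zhang (2023) prove convergence in continuous time with optimal discriminators. Husain et al. (2026) allow a restricted class and obtain guarantees in the metric that this class defines. By contrast, diffusion models need only small networks that approximate the scores of the noised *data* (Chen et al., 2023; Gupta et al., 2023).

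This paper proves that an assumption of the same kind suffices for adversarial training. Let $\|X\|\le R$, and let the target be the law of $X$ plus unit Gaussian noise. Suppose that networks of size $S_0$ denoise $X$ with a small enough inverse-polynomial excess error at all noise levels at least one. Then an annealed form of (1) with instance noise reaches $\mathrm{KL}(\text{generated}\,\|\,\text{target})\le\delta$. The number of samples, the number of steps and the size of the discriminators are polynomial in $S_0,d,R,1/\delta$. The algorithm never sees a denoiser. Its only oracle is approximate logistic regression over a fixed class of networks. To our knowledge, this is the first guarantee of this generality for a noise-free generator trained against discriminators of bounded capacity.

The main observation is that a trained discriminator cannot be improved much by averaging it along a short Langevin diffusion, because this average is only slightly more complex than the discriminator itself. That one-sided fact is enough to control the change in the true KL divergence, however complicated the generated density is.

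Several ingredients come from earlier work:

- Testing a minimizer against an auxiliary flow is the idea of flow interchange (Matthes et al., 2009).
- Representing diffusion averages by networks follows Jentzen et al. (2021).
- Instance noise is due to Sønderby et al. (2017) and Arjovsky and Bottou (2017). Our treatment of it resembles the mollifier estimates of Carrillo et al. (2019).
- Slow annealing replaces isoperimetry in the Langevin analysis of Guo et al. (2025).
- Häggbom et al. (2024) bound the entropy of deterministic moment-matching flows. Lempereur et al. (2026) approach maximum entropy by injecting noise into such flows.

**Notation.** We write $\gamma$ for the standard Gaussian density and $\xi$ for an independent standard Gaussian vector. We put $P_hf(x)=\mathbb Ef(x+\sqrt h\,\xi)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The two logistic losses are $\phi(a)=\ln(1+e^{a})$ and $\chi(a)=\ln(1+e^{-a})$.

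## 2 Theory

We first state the assumptions. We then bound the effect of one generator step, and finally combine the steps along an annealing path. All proofs are in the Appendix.

### 2.1 Assumptions and definitions

**Networks.** A network is a directed acyclic graph of gates. Each gate computes an affine function of its inputs, the ReLU of one input, or the product of two inputs. Weights are arbitrary real numbers. The size is the number of gates and edges.

Let $\mathcal D_K$ consist of the finite sums $D=\sum_iw_if_i$, where each $f_i$ is a network with values in $[-1,1]$ and

$$\sum_i|w_i|\le1,\qquad \sum_i|w_i|\,\mathrm{size}(f_i)\le K. \tag{2}$$

This class is convex. Let $\mathcal D_{K,W}$ be the subclass that also satisfies $\sum_i\mathrm{size}(f_i)\le W$. Its members are networks of size $O(W)$ with weighted $\ell_1$ constraints on the last layer.

**A weak discriminator.** Fix an instance noise variance $h\in(0,1)$. For a generated distribution $p$ and a real distribution $\pi$, put $q=p*N(0,hI)$ and

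$$\ell(D)=\mathbb E_\pi\chi(D)+\mathbb E_q\phi(D),\qquad J(p,\pi)=2\ln2-\inf_{\mathcal D_K}\ell. \tag{3}$$

Thus $J\in[0,2\ln 2]$ is the GAN objective restricted to $\mathcal D_K$. We call $D\in\mathcal D_K$ *$\epsilon$-trained* for $(p,\pi)$ if $\ell(D)\le\inf_{\mathcal D_K}\ell+\epsilon$. Nothing is assumed about the distance from $D$ to $\ln(\pi/q)$.

**The generator update.** We use the scaling $s=\phi'(D)$, which Johnson and Zhang identify with the minimax GAN. With instance noise, the direction is

$$g_D(x)=\nabla P_h[\phi(D)](x)=\mathbb E\big[(s\nabla D)(x+\sqrt h\,\xi)\big]. \tag{4}$$

A $C^1$ vector field $g$ is a *$(\Lambda,\epsilon)$-update* for $(D,p)$ if

$$\sup\|g\|\le\Lambda,\quad \sup\|\nabla g\|_F\le\Lambda,\quad \mathbb E_p\big[\|g-g_D\|^2+(\nabla\!\cdot g-\nabla\!\cdot g_D)^2\big]\le\epsilon. \tag{5}$$

The field $g_D$ itself qualifies when $\Lambda\ge3/h$.

**Data with small energies.** Let $X\sim p_*$ satisfy $\|X\|\le R$, where $R\ge1$. For $t\in[0,1]$, let $\pi_t$ be the density of $tX+\xi$. The path starts at $\pi_0=\gamma$, and the target is $\pi_1$. Any other smoothing level is covered by rescaling, with $R$ the ratio of the radius to that level.

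**Assumption 2.1.** *For every $t\in[0,1]$ there is a network $f_t$ of size at most $S$ with $\int|e^{f_t}\gamma-\pi_t|\,dx\le\epsilon$.*

This asks for a strong discriminator against the initial Gaussian only. It follows from the existence of denoisers that are accurate in mean square.

**Proposition 2.1.** *Let $0<\epsilon<1$. Suppose that for every $t\in[0,1]$ some network $\hat x_t$ of size at most $S_0$ satisfies*

$$\mathbb E\big\|\hat x_t(tX+\xi)-\mathbb E[X\mid tX+\xi]\big\|^2\le\epsilon^2/2.$$

*Then Assumption 2.1 holds with $S=O\big((S_0+d)R^4/\epsilon^2\big)$.*

This is a version of the known passage from scores to densities (see Chewi et al., 2025).

### 2.2 Analyzing one step with a weak discriminator

Call a positive density $\mu$ *$(S,\beta)$-simple* if its score $b=\nabla\ln\mu$ has two properties:

- It is $\beta$-Lipschitz and smooth, with bounded derivatives of every order at least one.
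- It equals $-x+\mathbb Ev(x)$ for a random network $v$ of size at most $S$ with $\mathbb E\sup_x\|v(x)\|^2\le\beta^2$.

**Theorem 2.1.** *There is a universal constant $c$ with the following property. Let $\mu$ be $(S,\beta)$-simple, let $\pi$ be a positive $C^1$ density, and let $p$ be a density with $\mathrm{KL}(p\|\mu)<\infty$. Put $\zeta=\mathbb E_\pi\|\nabla\ln(\pi/\mu)\|^2$. Let $A\ge2$ be an upper bound on $d$, $\beta$, $1/h$, $\zeta$, $\mathbb E_p\|x\|^2$ and $\mathbb E_\pi\|x\|^2$. Assume*

$$0<\epsilon<1,\qquad K\ge S(A/\epsilon)^c,\qquad \Lambda\ge1,\qquad 0<\eta\le\epsilon/(2\Lambda^2).$$

*Let $D$ be $\epsilon$-trained for $(p,\pi)$, let $g$ be a $(\Lambda,\epsilon)$-update for $(D,p)$, and let $p'$ be the law of $x+\eta g(x)$ for $x\sim p$.*

*Then there is a smooth $\bar D:\mathbb R^d\to[-1,1]$, with bounded first and second derivatives and $\|D-\bar D\|_{L^2(q+\pi)}\le A^c\epsilon^{1/4}$, such that*

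$$\mathrm{KL}(p'\|\mu)\le \mathrm{KL}(p\|\mu)-\frac{\eta}{12}\,\mathcal E+\eta\big(6\zeta+6\beta^2dh+A^c\epsilon^{1/4}\big), \tag{6}$$

*where $\mathcal E=\int\|\nabla\bar D\|^2(q+\pi)\,dx$. Moreover, $\mathbb E_p\|g\|^2\le2\mathcal E+A^c\epsilon^{1/2}$.*

If the real distribution is itself simple, we may take $\mu=\pi$ and $\zeta=0$. The true divergence then drops by $\frac\eta{24}\mathbb E_p\|g\|^2$, up to an error that we make small by choosing first $h$ and then $\epsilon$. The required capacity $K$ depends on $p$ only through its second moment. A trained discriminator may therefore miss much of the difference between $p$ and $\pi$ without sending the generator in a wrong direction.

### 2.3 Cascading the steps

Theorem 2.1 alone does not give convergence, since training could stall at a distribution that fools the class. We avoid this by starting where real and generated data agree and moving the real data slowly.

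Given $\delta\in(0,1)$, let $M$ be an integer with $M\ge\max(d,R,1/\delta,M_0)$. Set

$$\begin{gathered}\lambda=M^{c_1},\quad N=M^{c_2},\quad h=M^{-c_3},\quad \epsilon=M^{-c_4},\\ \Lambda=M^{c_5},\quad K=SM^{c_5},\quad T=M^{c_6},\quad \eta=\lambda/T.\end{gathered} \tag{7}$$

The integers $c_1,\dots,c_6$ are universal, and each is chosen sufficiently large in terms of the earlier ones. The universal constant $M_0$ is chosen last. The number $N$ is used only in the proof.

**Theorem 2.2.** *Use the parameters (7), and let Assumption 2.1 hold. Put $p_0=\gamma$. For $0\le k<T$, let $D_k$ be any $\epsilon$-trained discriminator for $(p_k,\pi_{k/T})$, let $g_k$ be any $(\Lambda,\epsilon)$-update for $(D_k,p_k)$, and let $p_{k+1}$ be the law of $x+\eta g_k(x)$ for $x\sim p_k$. Then*

$$\mathrm{KL}(p_T\|\pi_1)\le\delta.$$

*In addition, every distribution $p$ satisfies*

$$\mathrm{KL}(p_T\|\gamma)\le \mathrm{KL}(p\|\gamma)+12M^2\sqrt{J(p,\pi_1)}+\delta. \tag{8}$$

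The proof combines two inequalities. Let $\bar{\mathcal E}$ be the average of $\mathcal E$ over the rounds, let $\bar J$ be the largest value of $J$ during training, and let $H_T$ be a suitable approximation of the final divergence. Up to small errors,

$$H_T+\frac\lambda{12}\bar{\mathcal E}\le12M^2\sqrt{\bar J},\qquad \bar J\le R\sqrt{\bar{\mathcal E}}.$$

The first holds because moving the target changes the divergence only through the mean of a function that small networks can test. The second holds because moving the target helps a discriminator only through its gradient. For large $\lambda$, the first inequality makes $\bar{\mathcal E}$ small. The second then makes $\bar J$ small, and the first now makes $H_T$ small.

## 3 A Composite Functional Gradient Algorithm

### 3.1 Annealed CFG

We now replace the expectations in (3) and (4) by finite sums. A plain Monte Carlo average in (4) could have very large derivatives, because the discriminators obey no Lipschitz constraint. We therefore read $D$ on a randomly shifted grid.

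Fix a $1$-periodic, piecewise polynomial $C^2$ function $\omega_1$ that has mean one and vanishes near the integers. Choose it so that $0\le\omega_1\le1+1/d$, $|\omega_1'|=O(d)$ and $|\omega_1''|=O(d^2)$. A smoothed trapezoid will do. Put $\omega(y)=\prod_i\omega_1(y_i)$ and

$$\phi_u(y)=\phi\Big(D\big(\epsilon\lfloor y/\epsilon+u\rfloor-\epsilon u\big)\Big)\,\omega(y/\epsilon+u),\qquad g(x)=\frac1m\sum_{i=1}^m\nabla\phi_{u_i}(x+\sqrt h\,\xi_i). \tag{9}$$

The $u_i$ are uniform on $[0,1)^d$, the $\xi_i$ are Gaussian, and $m=\lceil24d\Lambda^2T/(\epsilon\delta)\rceil$. These variables are drawn independently once and then frozen, so $g$ is a deterministic function.

> **Algorithm 1: Annealed CFG**
>
> **Input:** data $X_1,\dots,X_n$, the parameters (7), and $W=K\epsilon^{-4}$.
>
> Set $G_0(z)=z$. For $k=0,\dots,T-1$:
>
> 1. Draw fresh standard Gaussian vectors $z_i,\xi_i,\xi_i'$ for $i\le n$.
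> 2. Choose $D_k\in\mathcal D_{K,W}$ within $\epsilon/4$ of the infimum, over this class, of
> $$\frac1n\sum_{i=1}^n\Big[\chi\big(D(\tfrac kTX_i+\xi_i)\big)+\phi\big(D(G_k(z_i)+\sqrt h\,\xi_i')\big)\Big].$$
> 3. Form $g_k$ from $D_k$ by (9), with fresh random variables.
> 4. Set $G_{k+1}(z)=G_k(z)+\eta\,g_k(G_k(z))$.
>
> **Return** $G_T$.

**Theorem 3.1.** *There is a universal constant $c$ with the following property. Use the parameters (7), let Assumption 2.1 hold, and run Algorithm 1 on $n\ge S^2M^c$ independent samples from $p_*$. With probability at least $1-\delta$, the law $p_T$ of $G_T(Z)$, for $Z\sim\gamma$, satisfies $\mathrm{KL}(p_T\|\pi_1)\le\delta$ and (8).*

*Every discriminator has size at most $SM^c$. The map $G_T$ is a $C^1$ diffeomorphism of $\mathbb R^d$ and can be evaluated with $SM^c$ arithmetic, comparison and floor operations.*

*The same conclusions, with the same $\pi_1$, hold if the samples are instead copies of any $X^\circ$ such that*

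$$\big|\mathbb E\chi(D(tX^\circ+\xi))-\mathbb E_{\pi_t}\chi(D)\big|\le\epsilon/8\quad\text{for all }D\in\mathcal D_{K,W},\ t\in[0,1].$$

Together with Proposition 2.1, this is the result announced in the introduction. Pinsker's inequality turns it into a total variation bound.

### 3.2 Relation to GAN

**Which solution does training select?** The field (4) is the negative functional gradient of the generator's minimax loss. With a restricted discriminator class, this game has many approximate solutions, including the collapsed ones of Arora et al. Inequality (8) says that annealed training selects one whose entropy relative to the Gaussian is nearly maximal.

**No memorization.** The same $n$ data points are reused in every round, but the guarantee concerns the population. The last part of Theorem 3.1 says more. If the data are pseudorandom, or have small support, and only look like $p_*$ to the discriminators, the generator still approaches $\pi_1$.

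**No noise in generation.** Langevin dynamics appears only in the proof, where it supplies a competitor to the trained discriminator. Instance noise is used only in training. A sample is a deterministic function of one $d$-dimensional Gaussian vector.

## 4 Conclusion

For smoothed bounded data with small accurate denoisers, annealed CFG with instance noise learns the distribution using one fixed class of polynomial-size discriminators.

The result has several limits. The exponents are large and have not been optimized. Logistic regression over networks is an oracle, and we do not claim that gradient descent solves it. We bound the reverse KL divergence, whereas Johnson and Zhang track the forward one. Convergence without annealing, other scalings such as $s=1$ or the $\log d$ trick, and the compression step of their xICFG algorithm are not covered.

# Appendix

## A Main theorems and their proofs

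**Notation.** The letter $C$ denotes a universal constant that may change from line to line. It never depends on $c_1,\dots,c_6$. We write $\|f\|_*^2=\int f^2(q+\pi)\,dx$ and $\ell_*=\inf_{\mathcal D_K}\ell$.

On $[-1,1]$ we have $0\le\phi,\chi\le2$, $|\phi'|,|\chi'|\le1$ and $1/6\le\phi''=\chi''\le1/4$. Hence functions with values in $[-1,1]$ satisfy

$$|\ell(D_1)-\ell(D_2)|\le2\|D_1-D_2\|_*. \tag{10}$$

If $D_1,D_2\in\mathcal D_K$, their midpoint is in $\mathcal D_K$, so strong convexity gives

$$\|D_1-D_2\|_*^2\le24\big(\ell(D_1)+\ell(D_2)-2\ell_*\big). \tag{11}$$

Differentiating the Gaussian kernel and applying Bessel's inequality to Hermite polynomials gives

$$\|\nabla^iP_hf(x)\|_F^2\le i!\,h^{-i}P_h[f^2](x),\qquad i\ge1, \tag{12}$$

for measurable $f$ of polynomial growth and any $h>0$.

### A.1 Theorem 2.1 and its proof

Let $Q_s$ be the semigroup of $dY=b(Y)\,ds+\sqrt2\,dB$, and let $\mathcal L=\Delta+b\cdot\nabla$. We use two standard facts.

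*Regularity* (Cerrai, 2001, Chapter 1). Let $b$ be smooth with bounded derivatives of every order at least one, and let $D$ be bounded and continuous. Then $Q_sD$ is smooth for $s>0$, solves $\partial_sQ_sD=\mathcal LQ_sD$, and tends to $D$ pointwise as $s\to0$. Its first two spatial derivatives are bounded, uniformly for $s$ in compact subsets of $(0,\infty)$.

*Girsanov's formula.* Let two processes have the same starting point, noise $\sqrt2\,dB$, and nonanticipating drifts of at most linear growth. The KL divergence of their path laws is one quarter of the expected time integral of the squared difference of the drifts. Both drifts are evaluated along the first process.

**Lemma A.1.** *Under the assumptions of Theorem 2.1, for every $D\in\mathcal D_K$ and $s\in(0,1]$ there is $D'\in\mathcal D_K$ with $\|Q_sD-D'\|_*\le\epsilon$.*

**Proof.** Let $\bar v$ be the mean of $m$ independent copies of the random network $v$, and put $a=s/m$. Let $\Psi$ be the random map given by $m$ steps of

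$$y\mapsto y+a\big(-y+\bar v(y)\big)+\sqrt{2a}\,\xi,$$

with a fresh $\xi$ in each step. Every realization of $\Psi$ is a network of size at most $S'=Cm^2(S+d)$.

Start the exact diffusion $Y$ from $(q+\pi)/2$, independently of $\bar v$. Since $\|b(y)+y\|\le\beta$, Itô's formula gives $\mathbb E\|Y_u\|^2\le A^C$ for $u\le1$. Hence $\mathbb E\|Y_u-Y_{ia}\|^2\le A^C/m$ for $u\in[ia,(i+1)a]$. For such $u$,

$$\mathbb E\big\|b(Y_u)+Y_{ia}-\bar v(Y_{ia})\big\|^2\le2\beta^2\,\mathbb E\|Y_u-Y_{ia}\|^2+\frac{2\beta^2}{m}\le\frac{A^C}m.$$

Apply Girsanov's formula and Pinsker's inequality conditionally on $Y_0$ and $\bar v$, and then average. This gives

$$\|Q_sD-\mathbb E[D\circ\Psi]\|_*^2\le A^C/m.$$

Choose $m\le(A/\epsilon)^C$ so that the right side is at most $(\epsilon/3)^2$.

By the law of large numbers in $L^2$, some finite average $\tilde D$ of realizations of $D\circ\Psi$ is within $\epsilon/3$ of $\mathbb E[D\circ\Psi]$. The constraints (2) are unaffected by the number of terms in an average, so $\tilde D\in\mathcal D_{K+S'}$. Therefore $D'=\frac K{K+S'}\tilde D$ belongs to $\mathcal D_K$. Finally, $\|D'-\tilde D\|_*\le2S'/K\le\epsilon/3$ when the constant $c$ is large enough. ∎

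**Lemma A.2.** *Under the assumptions of Theorem 2.1, there is $s\in(0,1)$ such that $\bar D=Q_sD$ satisfies $\|D-\bar D\|_*\le A^C\epsilon^{1/4}$ and*

$$\mathbb E_q\mathcal L[\phi(\bar D)]\ge\frac{\mathcal E}6-\sqrt{\zeta\mathcal E}-3\sqrt\epsilon. \tag{13}$$

**Proof.** Put $D_s=Q_sD$, $\mathcal E_s=\int\|\nabla D_s\|^2(q+\pi)\,dx$ and $r(s)=\ell(D_s)$. By the regularity statement and dominated convergence, $r$ is continuous on $[0,1]$ and differentiable on $(0,1)$. The chain rule gives $\mathcal L[\phi(D_s)]=\phi'(D_s)\mathcal LD_s+\phi''(D_s)\|\nabla D_s\|^2$, and likewise for $\chi$. Hence

$$r'(s)\le\mathbb E_q\mathcal L[\phi(D_s)]+\mathbb E_\pi\mathcal L[\chi(D_s)]-\mathcal E_s/6. \tag{14}$$

Let $\rho$ be $q$ or $\pi$. Its gradient is integrable, so for every $f$ with bounded first and second derivatives,

$$\mathbb E_\rho\mathcal Lf=-\mathbb E_\rho\big[\nabla f\cdot\nabla\ln(\rho/\mu)\big].$$

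Thus the second term in (14) is at most $\sqrt{\zeta\mathcal E_s}$. The Fisher information of $q$ is at most $d/h$, and $\mathbb E_q\|b\|^2\le A^C$, so the first term is at most $A^C\sqrt{\mathcal E_s}$. Maximizing over $\mathcal E_s$ gives $r'(s)\le A^C$.

By Lemma A.1 and (10),

$$r(\sqrt\epsilon)\ge\ell_*-2\epsilon\ge r(0)-3\epsilon.$$

The mean value theorem gives $s\in(0,\sqrt\epsilon)$ with $r'(s)\ge-3\sqrt\epsilon$. For this $s$, (14) implies (13).

We also have $r(s)\le r(0)+A^Cs\le\ell_*+A^C\sqrt\epsilon$. Let $D'\in\mathcal D_K$ approximate $D_s$ as in Lemma A.1. Then $\ell(D')\le\ell_*+A^C\sqrt\epsilon$, and (11) gives $\|D-D'\|_*\le A^C\epsilon^{1/4}$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 2.1.** Since $\eta\|\nabla g\|_F\le1/2$, the map $x\mapsto x+\eta g(x)$ is a $C^1$ diffeomorphism. A change of variables gives

$$\mathrm{KL}(p'\|\mu)-\mathrm{KL}(p\|\mu)=-\mathbb E_p\ln\det(I+\eta\nabla g)-\mathbb E_p\big[\ln\mu(x+\eta g)-\ln\mu(x)\big].$$

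For a matrix $E$ with $\|E\|_F\le1/2$, the power series of the logarithm gives $|\ln\det(I+E)-\operatorname{tr}E|\le\|E\|_F^2$. Since $b$ is $\beta$-Lipschitz and $\eta\Lambda^2\le\epsilon$,

$$\mathrm{KL}(p'\|\mu)-\mathrm{KL}(p\|\mu)\le-\eta\,\mathbb E_p[\nabla\!\cdot g+b\cdot g]+(1+\beta)\eta\epsilon. \tag{15}$$

Take $\bar D$ from Lemma A.2, and put $\bar\phi=\phi(\bar D)$ and $\bar g=\nabla P_h\bar\phi$. Apply (12) to $\phi(D)-\bar\phi$, and use (5) and the identity $\mathbb E_pP_hf=\mathbb E_qf$. We obtain

$$\mathbb E_p\big[\|g-\bar g\|^2+(\nabla\!\cdot g-\nabla\!\cdot\bar g)^2\big]\le A^C\epsilon^{1/2}. \tag{16}$$

As $\mathbb E_p\|b\|^2\le A^C$, replacing $g$ by $\bar g$ on the right of (15) costs at most $\eta A^C\epsilon^{1/4}$.

Let $x\sim p$ and $y=x+\sqrt h\,\xi$. By (13) and Cauchy–Schwarz,

$$\begin{aligned}
\mathbb E_p[\nabla\!\cdot\bar g+b\cdot\bar g]
&=\mathbb E_q\mathcal L\bar\phi+\mathbb E\big[(b(x)-b(y))\cdot\nabla\bar\phi(y)\big]\\
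&\ge\frac{\mathcal E}6-\big(\sqrt\zeta+\beta\sqrt{dh}\big)\sqrt{\mathcal E}-3\sqrt\epsilon\\
&\ge\frac{\mathcal E}{12}-6\zeta-6\beta^2dh-3\sqrt\epsilon.
\end{aligned}$$

The last line uses $a\sqrt{\mathcal E}\le\mathcal E/12+3a^2$. This proves (6). Jensen's inequality gives $\mathbb E_p\|\bar g\|^2\le\mathcal E$, and (16) then gives the last assertion. ∎

### A.2 Theorem 2.2 and its proof

Put

$$F_t^*(x)=\ln\frac{\pi_t(x)}{\gamma(x)}=\ln\mathbb E\,e^{tX\cdot x-t^2\|X\|^2/2}.$$

Its derivatives are given by posterior means and covariances. Thus $F_0^*=0$ and

$$\begin{gathered}\|\nabla F_t^*\|\le R,\qquad \|\nabla^2F_t^*\|_F\le R^2,\\ |\partial_tF_t^*|\le R\|x\|+R^2,\qquad \|\partial_t\nabla F_t^*\|\le R+R^2\|x\|+R^3.\end{gathered} \tag{17}$$

Let $V=4M^2$, $\alpha=\sqrt{1-1/N}$ and $Uf(x)=\mathbb Ef(\alpha x+\xi/\sqrt N)$. If $x\sim\pi_t$, then $\alpha x+\xi/\sqrt N\sim\pi_{\alpha t}$.

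The networks in Assumption 2.1 may behave arbitrarily away from the data. The next lemma replaces them by energies that are regular everywhere.

**Lemma A.3.** *There are functions $F_0,\dots,F_N$, with associated densities $\mu_j\propto e^{F_j}\gamma$, that satisfy the following.*

(a) *Each $\mu_j$ is $(CN(S+d),M^CN)$-simple.*

(b) *Each of $F_j/V$ and $N(F_j-F_{j-1})/V$ has the form $U\psi$, where $\psi$ is a network of size at most $CN(S+d)$ with values in $[-1,1]$.*

(c) *If $t\in[0,1]$ and $|t-j/N|\le1/N$, then $\mathbb E_{\pi_t}\|\nabla\ln(\pi_t/\mu_j)\|^2\le M^C/N$.*

(d) *For $j\ge1$, $|\mathbb E_{\pi_{j/N}}(F_j-F_{j-1})|\le M^C/N^2$.*

(e) *We have $|\mathbb E_\gamma F_0|\le1/N$, $\ln\mathbb E_\gamma e^{F_N}\le1/N$ and $\mathbb E_{\pi_1}|F_N-F_1^*|\le M^C/\sqrt N$.*

**Proof.** Define

$$\tilde f_j=\operatorname{clip}_{[-V,V]}\ \max_{0\le i\le N}\Big(f_{i/N}-\frac{V|i-j|}N\Big),\qquad F_j=U\tilde f_j.$$

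Maxima and clipping are computed by ReLU gates, and $|\tilde f_j-\tilde f_{j-1}|\le V/N$ everywhere. This proves (b). Part (a) follows from (12) and

$$\nabla F_j(x)=\sqrt{N-1}\;\mathbb E\big[\xi\,\tilde f_j(\alpha x+\xi/\sqrt N)\big].$$

Let $\Omega=\{\|x\|\le3M\}$. Gaussian concentration gives $\pi_t(\Omega^c)\le e^{-M^2/2}$ for every $t$. On $\Omega$, (17) gives $|F_t^*-F_s^*|\le V|t-s|$ and $|F_t^*|\le V$. Put

$$\Theta=\sum_{i=0}^N\big|e^{f_{i/N}}-e^{F^*_{i/N}}\big|,\qquad\text{so that}\qquad \mathbb E_\gamma\Theta\le(N+1)\epsilon.$$

On $\Omega$, the exponential of every term in the maximum is at most $e^{F^*_{j/N}}+\Theta$. For $i=j$ it is at least $e^{F^*_{j/N}}-\Theta$. Clipping can only move the maximum toward $F^*_{j/N}$. Therefore

$$\big|e^{\tilde f_j}-e^{F^*_{j/N}}\big|\le\Theta\quad\text{on }\Omega.$$

Outside $\Omega$ we have $e^{\tilde f_j}\le1+\Theta+\sum_ie^{F^*_{i/N}}$. Combining the two bounds,

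$$\mathbb E_\gamma e^{\tilde f_j}\le1+(N+1)\epsilon+(N+2)e^{-M^2/2}\le1+1/N. \tag{18}$$

Let $u_j=\tilde f_j-F^*_{j/N}$, and let $s\in[0,1]$ satisfy $|s-j/N|\le2/N$. On $\Omega$ we have $|u_j|\le2V$, and $\pi_s\le e\,\pi_{j/N}$ because $N\ge2V$. Also, $a^2\le8V^2|e^a-1|$ whenever $|a|\le2V$. Outside $\Omega$ we use $|u_j|\le V+R\|x\|+R^2$ and Cauchy–Schwarz. This gives

$$\mathbb E_{\pi_s}u_j^2\le8eV^2(N+1)\epsilon+M^Ce^{-M^2/4}\le N^{-4}. \tag{19}$$

For (c), write

$$\nabla F_j-\nabla F_t^*=\nabla Uu_j+\big(\alpha\,U\nabla F^*_{j/N}-\nabla F_t^*\big).$$

By (12), and (19) with $s=\alpha t$, the first term has mean square at most $N^{-3}$ under $\pi_t$. By (17), the second has norm at most $M^C(1+\|x\|)/\sqrt N$.

For (d), put $s=\alpha j/N$. Then

$$\mathbb E_{\pi_{j/N}}(F_j-F_{j-1})=\mathbb E_{\pi_s}(u_j-u_{j-1})+\mathrm{KL}(\pi_s\|\pi_{(j-1)/N})-\mathrm{KL}(\pi_s\|\pi_{j/N}).$$

Now use (19) and the bound $\mathrm{KL}(\pi_s\|\pi_t)\le R^2(s-t)^2/2$, which follows from joint convexity.

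For (e), note that $U$ preserves $\gamma$. The first bound follows from (19), and the second from (18) and Jensen's inequality. For the third, write $F_N-F_1^*=Uu_N+(UF_1^*-F_1^*)$ and use (19) and (17). ∎

**Lemma A.4.** *Let $\psi$ be as in Lemma A.3(b). For all distributions $p$ and $\pi$,*

$$|\mathbb E_pU\psi-\mathbb E_\pi U\psi|\le3\sqrt{J(p,\pi)}+\sqrt{Ndh}.$$

**Proof.** Fix $\xi$, and put $\psi_\xi(x)=\psi(\alpha x+\xi/\sqrt N)$ and $\tau=\mathbb E_q\psi_\xi-\mathbb E_\pi\psi_\xi\in[-2,2]$. The size of $\psi_\xi$ is at most $K$, so $a\psi_\xi\in\mathcal D_K$ for $|a|\le1$. Taylor's theorem gives

$$\ell(a\psi_\xi)\le2\ln2+a\tau/2+a^2/4.$$

Taking $a=-\tau/2$ gives $J\ge3\tau^2/16$, so $|\tau|\le3\sqrt J$. Now average over $\xi$. Finally, $U\psi$ is $\sqrt N$-Lipschitz by (12), so $|\mathbb E_qU\psi-\mathbb E_pU\psi|\le\sqrt{Ndh}$. ∎

By (5) and (12), $\|g_k\|_{L^2(p_k)}\le3/\sqrt h$. Hence

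$$\mathbb E_{p_k}\|x\|^2\le(\sqrt d+3\lambda/\sqrt h)^2\le h^{-2}.$$

By induction on $k$, Theorem 2.1 therefore applies in every round with

$$A=h^{-2},\qquad \pi=\pi_{k/T},\qquad \mu=\mu_{j(k)},\qquad j(k)=\lfloor kN/T\rfloor.$$

Let $\bar D_k$ and $\mathcal E_k$ be the objects it provides. Let $\ell_k$ be the loss for the pair $(p_k,\pi_{k/T})$, and put $J_k=J(p_k,\pi_{k/T})$.

**Lemma A.5.** *We have $J_0\le2\sqrt{dh}$ and*

$$J_{k+1}\le J_k+\frac1T\Big(R\sqrt{\mathcal E_k}+h^{-C}\epsilon^{1/4}\Big).$$

**Proof.** Since $\phi+\chi\ge2\ln2$, we have $J_0\le2\|\gamma*N(0,hI)-\gamma\|_{L^1}$. Pinsker's inequality bounds this by $2\sqrt{dh}$.

For every $D\in\mathcal D_K$,

$$\ell_k(D)=\mathbb E_{p_k}P_h[\phi(D)]+\mathbb E\,P_1[\chi(D)](kX/T).$$

Taylor's theorem and (12) give

$$\ell_{k+1}(D)-\ell_k(D)=\eta\,\mathbb E_{p_k}[g_D\cdot g_k]+\frac1T\,\mathbb E\big[X\cdot\nabla P_1[\chi(D)](kX/T)\big]+\mathrm{rem}, \tag{20}$$

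where $|\mathrm{rem}|\le2\eta^2\Lambda^2/h+2R^2/T^2$. By the choice of $c_6$, we have $|\mathrm{rem}|\le\epsilon/T$, and $|\ell_{k+1}-\ell_k|\le\epsilon$ on $\mathcal D_K$.

Choose $D'$ that is $(\epsilon/T)$-trained for $\ell_{k+1}$. Then

$$J_{k+1}-J_k\le\epsilon/T+\ell_k(D')-\ell_{k+1}(D').$$

The function $D'$ is $3\epsilon$-trained for $\ell_k$. By (11), $\|D'-D_k\|_*\le10\sqrt\epsilon$ in the norm of round $k$.

We bound the two main terms of (20) from below at $D=D'$. The inequality $a\cdot a'\ge-\|a-a'\|^2/4$, together with (5) and (12), gives

$$\mathbb E_{p_k}[g_{D'}\cdot g_k]\ge-h^{-C}\epsilon.$$

For the second term, split $\chi(D')=\chi(\bar D_k)+(\chi(D')-\chi(\bar D_k))$. Pass the gradient through $P_1$ in the first part and apply (12) to the second:

$$\big|\mathbb E\big[X\cdot\nabla P_1[\chi(D')](kX/T)\big]\big|\le R\sqrt{\mathcal E_k}+R\|D'-\bar D_k\|_*\le R\sqrt{\mathcal E_k}+h^{-C}\epsilon^{1/4}.$$

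Since $\eta=\lambda/T$ and $\lambda\le1/h$, the claim follows. ∎

**Proof of Theorem 2.2.** Define

$$H_k=\mathrm{KL}(p_k\|\gamma)-\mathbb E_{p_k}F_{j(k)},\qquad \bar{\mathcal E}=\frac1T\sum_{k<T}\mathcal E_k,\qquad \bar J=\max_{k\le T}J_k.$$

For fixed $j$, the functional $\mathrm{KL}(p\|\gamma)-\mathbb E_pF_j$ differs from $\mathrm{KL}(p\|\mu_j)$ by a constant. By Theorem 2.1 and Lemma A.3(a,c), the generator steps together change $H$ by at most

$$-\frac\lambda{12}\bar{\mathcal E}+\lambda\big(M^C/N+M^CN^2h+h^{-C}\epsilon^{1/4}\big).$$

The index changes from $j-1$ to $j$ at the integer $k=jT/N$, when the real distribution is $\pi_{j/N}$. By Lemma A.3(b,d) and Lemma A.4, this change adds

$$-\mathbb E_{p_k}(F_j-F_{j-1})\le\frac VN\big(3\sqrt{\bar J}+\sqrt{Ndh}\big)+\frac{M^C}{N^2}.$$

There are $N$ such changes, and $H_0\le1/N$. Choosing $c_2$, then $c_3$, then $c_4$ large makes the sum of the error terms at most $1/\lambda$. Thus

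$$H_T+\frac\lambda{12}\bar{\mathcal E}\le3V\sqrt{\bar J}+\frac1\lambda. \tag{21}$$

Summing Lemma A.5 and using Cauchy–Schwarz gives, in the same way,

$$\bar J\le R\sqrt{\bar{\mathcal E}}+\frac1\lambda. \tag{22}$$

Let $\kappa=\ln\mathbb E_\gamma e^{F_N}$, so that $\kappa\le1/N$. Then $H_T=\mathrm{KL}(p_T\|\mu_N)-\kappa\ge-1/N$. Starting from $\bar J\le2$, apply (21), then (22), then (21) again:

$$\bar{\mathcal E}\le M^C\lambda^{-1},\qquad \bar J\le M^C\lambda^{-1/2},\qquad H_T\le M^C\lambda^{-1/4}. \tag{23}$$

It remains to pass from $\mu_N$ to $\pi_1$. We have

$$\mathrm{KL}(p_T\|\mu_N)\le M^C\lambda^{-1/4},\qquad \mathrm{KL}(\pi_1\|\mu_N)=\mathbb E_{\pi_1}(F_1^*-F_N)+\kappa\le M^C/\sqrt N.$$

Pinsker's inequality gives $\|p_T-\pi_1\|_{L^1}\le M^C\lambda^{-1/8}$.

Next, $\mathrm{KL}(p_T\|\gamma)\le H_T+V\le M^C$. Apply the variational inequality

$$\mathbb E_pf\le\mathrm{KL}(p\|\gamma)+\ln\mathbb E_\gamma e^f \tag{24}$$

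with $f=\|x\|^2/4$ to get $\mathbb E_{p_T}\|x\|^2\le M^C$. Since $|F_N-F_1^*|\le V+R\|x\|+R^2$, Cauchy–Schwarz now gives

$$\begin{aligned}\mathrm{KL}(p_T\|\pi_1)&=H_T+\mathbb E_{p_T}(F_N-F_1^*)\\&\le H_T+M^C/\sqrt N+M^C\|p_T-\pi_1\|_{L^1}^{1/2}\\&\le M^C\lambda^{-1/16}.\end{aligned}$$

This is at most $1/M\le\delta$ when $c_1$ is large enough.

For (8), apply (24) with $f=F_N$, and then Lemma A.4 to both $p$ and $p_T$:

$$\begin{aligned}\mathrm{KL}(p_T\|\gamma)-\mathrm{KL}(p\|\gamma)&\le H_T+\kappa+\mathbb E_{p_T}F_N-\mathbb E_pF_N\\&\le H_T+\kappa+3V\sqrt{J(p,\pi_1)}+3V\sqrt{\bar J}+2V\sqrt{Ndh}.\end{aligned}$$

Here $3V=12M^2$. By (23), the terms that do not involve $p$ sum to at most $\delta$. ∎

### A.3 Theorem 3.1 and its proof

**Lemma A.6.** *For every pair $(p,\pi)$, we have $\inf_{\mathcal D_{K,W}}\ell\le\ell_*+\epsilon/4$.*

**Proof.** This is Maurey's sampling argument. Let $D=\sum_iw_if_i\in\mathcal D_K$, $\theta=\epsilon/24$ and $m'=\lceil4\theta^{-3}\rceil$. Draw $m'$ independent terms, each equal to $\operatorname{sign}(w_i)f_i$ with probability $|w_i|$ and to zero otherwise. Let $\hat D$ be their mean.

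The average size of the sampled $f_i$, counting a zero term as size zero, has expectation at most $K$. So it is at most $K/(1-\theta)$ with probability at least $\theta$. Also $\mathbb E\|\hat D-D\|_*^2\le2/m'$, so $\|\hat D-D\|_*\le\theta$ with probability at least $1-\theta/2$.

Some outcome has both properties. For it, $(1-\theta)\hat D$ belongs to $\mathcal D_{K,2m'K}\subseteq\mathcal D_{K,W}$ and is within $3\theta$ of $D$. Now apply (10). ∎

**Lemma A.7.** *Fix $D\in\mathcal D_K$ and $p$. The field (9) always satisfies the two uniform bounds in (5). It satisfies the third bound with probability at least $1-\delta/(3T)$.*

**Proof.** The first factor of $\phi_u$ is constant on grid cells, and the second vanishes near their boundaries. Hence $\phi_u$ is $C^2$. Since $(1+1/d)^d\le e$, its gradient and Hessian have norm at most $Cd^3/\epsilon^2\le\Lambda$.

The fractional part of $y/\epsilon+u$ is uniform on the unit cube. So $\mathbb E\phi_u(y)=\mathbb E\phi(D(y-\epsilon\nu))$, where $\nu$ has density $\omega$ on that cube. Consequently

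$$\mathbb Eg(x)=\mathbb Eg_D(x-\epsilon\nu),$$

and the same identity holds for the divergence. By (12) with $i=2,3$, the squared biases of $g$ and $\nabla\!\cdot g$ sum to at most $Cd^2h^{-3}\epsilon^2\le\epsilon/4$ at every point.

Their variances sum to at most $2d\Lambda^2/m$. By Markov's inequality, the squared fluctuations have $p$-mean at most $\epsilon/4$, except with probability $\delta/(3T)$. The inequality $(a+a')^2\le2a^2+2a'^2$ finishes the proof. ∎

**Proof of Theorem 3.1.** We use two published bounds.

- A concept class with $a$ real parameters, whose membership test takes $a'$ arithmetic operations and comparisons, has VC dimension $O(aa')$ (Goldberg and Jerrum, 1995).
- For a $[0,2]$-valued class of pseudo-dimension $v$, a sample of size $C\epsilon^{-2}(v\ln(1/\epsilon)+\ln(1/\delta'))$ makes all empirical means accurate to $\epsilon/16$, with probability at least $1-\delta'$ (Haussler, 1992).

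Members of $\mathcal D_{K,W}$ are networks of size at most $CW$. By the first bound, each fixed graph gives pseudo-dimension at most $CW^2$. There are at most $(W+d)^{CW}$ graphs, so Sauer's lemma bounds the pseudo-dimension of the whole class by $C(W+d)^2$. Composing with the monotone function $\phi$ or $\chi$ does not increase it.

In round $k$, the real batch is an i.i.d. sample from $\pi_{k/T}$. Conditionally on the past, the generated batch is an i.i.d. sample from $p_k*N(0,hI)$. Apply the second bound to each batch with $\delta'=\delta/(3T)$. A union bound needs no independence between rounds, so reusing the $X_i$ causes no difficulty.

Together with Lemma A.7, this gives an event of probability at least $1-\delta$ on which two statements hold in every round. The empirical loss is within $\epsilon/8$ of $\ell_k$, uniformly on $\mathcal D_{K,W}$. The field $g_k$ is a $(\Lambda,\epsilon)$-update. If the samples are copies of $X^\circ$, the first statement holds with $\epsilon/4$ in place of $\epsilon/8$.

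In either case, Lemma A.6 gives

$$\ell_k(D_k)\le\inf_{\mathcal D_{K,W}}\ell_k+\frac\epsilon4+2\cdot\frac\epsilon4\le\inf_{\mathcal D_K}\ell_k+\epsilon.$$

Theorem 2.2 now applies. Each layer is a diffeomorphism because $\eta\Lambda\le1/2$. Evaluating $G_T$ takes $Tm$ evaluations of a discriminator and of $\nabla\omega$, which gives the stated cost. ∎

### A.4 Proof of Proposition 2.1

Fix $t$ and put $L=\lceil32R^4/\epsilon^2\rceil$. We compare three laws of a sequence $Z_0=0,Z_1,\dots,Z_L$. Let $B$ be a Brownian motion independent of $X$.

- Under $\mathbb W$, $Z_i=B_{i/L}$.
- Under $\mathbb P$, $Z_i=(i/L)\,tX+B_{i/L}$.
- Under $\hat{\mathbb P}$, $Z_{i+1}=Z_i+a_i(Z_i)/L+\xi_i/\sqrt L$.

Here $a_0=t\,\mathbb EX$, and $a_i(z)=t\,\hat x_{t\sqrt{i/L}}\big(z\sqrt{L/i}\big)$ for $i\ge1$. The densities of $\mathbb P$ and $\hat{\mathbb P}$ with respect to $\mathbb W$ are $e^{F_t^*(Z_L)}$ and $e^\Gamma$, where

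$$\Gamma=\sum_{i<L}\Big[a_i(Z_i)\cdot(Z_{i+1}-Z_i)-\frac{\|a_i(Z_i)\|^2}{2L}\Big].$$

Under $\mathbb P$, the posterior law of $X$ given $Z_0,\dots,Z_i$ depends only on $Z_i$. Let $\bar X$ be its mean, and let $X',X''$ be independent draws from it. The conditional law of $\sqrt L(Z_{i+1}-Z_i)$ is that of $tX'/\sqrt L+\xi$. Bound its KL divergence to the unit Gaussian with the same mean by the Rényi divergence of order two. By Hoeffding's lemma, the result is

$$\ln\mathbb E\exp\Big(\frac{t^2}L(X'-\bar X)\cdot(X''-\bar X)\Big)\le\frac{8R^4}{L^2}.$$

Moving the mean of that Gaussian to $a_i/\sqrt L$ adds exactly $\|t\bar X-a_i\|^2/(2L)$ to the KL divergence. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le\frac{8R^4}L+\frac{\epsilon^2}4\le\frac{\epsilon^2}2.$$

By Pinsker's inequality, $\mathbb E_{\mathbb W}|e^\Gamma-e^{F_t^*(Z_L)}|\le\epsilon$.

Under $\mathbb W$ we can write $Z_i=(i/L)x+\tilde B_i$, where $x=Z_L\sim\gamma$ and the bridge $\tilde B$ is independent of $x$. Some fixed value of the bridge therefore satisfies

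$$\int\big|e^{\Gamma}-e^{F_t^*}\big|\,\gamma\,dx\le\epsilon.$$

With the bridge fixed, $\Gamma$ is a network in $x$ of size at most $CL(S_0+d)$. We take it as $f_t$. ∎
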